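\documentclass[preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Uncountably many incongruent ground states in the large-$q$ Potts gauge glass in three and higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the gauge-invariant $q$-state Potts model with nearest-neighbor interactions and centered Gaussian disorder at zero temperature.
For every $d\ge3$ and all sufficiently large $q$, we prove that the model on $\ZZ^d$ almost surely has a continuum of ground states, any two of which differ on a positive density of bonds.
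We also describe the low-energy excitations on tori whose side is a power of two, when $q$ and the side are both large, with no relation between them.
With high probability, every droplet around a given site costs an energy at least proportional to its surface area.
At the same time, there are excitations of bounded energy that change nearly all bonds, and their levels asymptotically follow the statistics of the random energy model.
The proof works in the gauge of the ground state, where the disorder is log-concave and an entropy inequality takes the place of the second Griffiths inequality on the Nishimori line.
\end{abstract}
\maketitle

\section{Introduction}

A basic question about short-range spin glasses~\cite{EA} is how many ground states they have.
Mean-field theory~\cite{Parisi} suggests infinitely many, together with excitations that rearrange the whole system at a bounded cost in energy.
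The droplet theory~\cite{FH} predicts a single ground state up to global symmetry.
The two pictures are distinguished by the existence of \emph{incongruent} ground states, which differ on a positive density of bonds.

Rigorous work on the Edwards--Anderson model has mostly restricted such states, especially in two dimensions~\cite{NS2001,ADNS}.
Chatterjee~\cite{Chatterjee} proved disorder chaos for its ground state and found large excitations whose energy is small compared with their boundary.
A multiplicity of ground states that depends on the dimension was obtained in the highly disordered model~\cite{NS1994}, where the couplings are rescaled with the volume.
Recent results on replica symmetry breaking concern long-range interactions~\cite{LongRange} or local overlaps in high dimension~\cite{LocalOverlap}.
We know of no published proof that a nearest-neighbor spin glass on $\ZZ^d$ with independent Gaussian disorder has incongruent ground states.

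Gauge symmetry is one of the few sources of exact information in finite dimensions.
Okuyama and Ohzeki~\cite{OO} recently proved Griffiths inequalities on the Nishimori line for the Gaussian gauge glasses of Ref.~\cite{ON}.
This class contains the gauge-invariant Potts model of Nishimori and Stephen~\cite{NSt}, also called the Potts gauge glass.
According to the replica method, its infinite-range version has one-step replica symmetry breaking and reduces to the random energy model~\cite{Derrida} as $q\to\infty$~\cite{GKS,NishimoriPotts}.
Whether such behavior survives in finite-dimensional Potts glasses has been debated~\cite{CBTT,TH}.
The inequalities of Ref.~\cite{OO} do not decide this, because the Nishimori line avoids the spin-glass phase.
It is natural to ask whether gauge symmetry and an inequality of Griffiths type can reach the spin-glass phase itself.

Here we show that they can, at zero temperature, for $d\ge3$ and large $q$.
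We first prove that interfaces between the ground state and other configurations have a positive tension, uniformly in their shape.
From this we obtain the asymptotic law of the low-lying levels on a torus, and a continuum of mutually incongruent ground states on $\ZZ^d$.

The argument draws on several earlier ideas.
We write the disorder in the gauge in which the ground state is constant.
This is the zero-temperature Potts version of Nishimori's model with correlated disorder on its Nishimori line~\cite{NishimoriCorr,NishimoriInterp}.
In this gauge the disorder is log-concave, a property recently exploited for mean-field models~\cite{AL,CHI}.
A surface tension between amorphous states is a postulate of the random first-order transition theory~\cite{KTW}.
We derive it from an entropy inequality of Shearer type~\cite{CGFS}.
To control all interfaces simultaneously, we use coarse graining in the spirit of the work of Fisher, Fr\"ohlich and Spencer~\cite{FFS} and of Ding and Zhuang~\cite{DZ} on the random-field Ising model.
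No symmetry exchanges the two sides of our interfaces, so we coarse-grain an information density in place of the energy.

Section~II introduces the model and states three theorems, and Section~III contains their proofs.
Section~IV discusses what remains open.

\section{Model and results}
\subsection{Model}
Let $V=(\ZZ/N\ZZ)^d$, where $N$ is a power of two.
Let $E$ be the set of its $d|V|$ nearest-neighbor bonds, oriented in the positive coordinate directions.
For $\sigma\in\ZZ_q^V$ and $e=(x,y)$, we write $\nabla_e\sigma=\sigma_y-\sigma_x$.
The energy of the gauge-invariant Potts model is $-H(\sigma)$, where
\begin{align}
H(\sigma)=\sum_{e\in E}g_e(\nabla_e\sigma),
\qquad
g_e(k)=\frac1{\sqrt q}\sum_{m=0}^{q-1}\Re\bigl[\omega_{e,m}\exp(2\pi i mk/q)\bigr].
\end{align}
The real and imaginary parts of the $\omega_{e,m}$ are independent standard Gaussian variables.
This is the model of Refs.~\cite{ON,OO} with uniform variances and no ferromagnetic bias.
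By orthogonality of characters, the $g_e(k)$ with $e\in E$ and $k\in\ZZ_q$ are independent standard Gaussian variables.
We denote their joint law by $\gamma$ and set
\begin{align}
L=\log q,\qquad \beta_c=\sqrt{2L/d}.
\end{align}
The link overlap $Q(\sigma,\sigma')$ is the fraction of bonds with $\nabla_e\sigma=\nabla_e\sigma'$.
Note that $1-Q$ satisfies the triangle inequality.

\subsection{Ground states and excitations}
Almost surely, $H$ has a unique maximizer up to the addition of a constant.
Let $\sigma^*$ be chosen uniformly among these $q$ ground states, and put $M=H(\sigma^*)$.
The excitation energy of the configuration $\sigma^*+\tau$ is
\begin{align}
X(\tau)=M-H(\sigma^*+\tau)\ge0 .
\end{align}

For $S\subset V$, let $\Gamma(S)$ be the set of bonds joining $S$ to $S^c$, and let $n(S)=|\Gamma(S)|$.
Let $\partial S$ be the set of sites of $S$ that have a neighbor in $S^c$.
We call $W\subset V$ a \emph{cut} if both $W$ and $W^c$ are nonempty and connected.
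Its \emph{small side} $D(W)$ is $W$ if $|W|\le|V|/2$, and $W^c$ otherwise.
The interface energy of a cut is
\begin{align}
\cE(W)=\min\bigl\{X(\tau):\ \tau=0\text{ on }W,\ \ \tau_x\ne0\text{ for all }x\in\partial(W^c)\bigr\}.
\end{align}
The remaining spins of $W^c$ are free to relax.

The model on $\ZZ^d$ is defined with the same disorder.
A configuration on $\ZZ^d$ is a \emph{ground state} if no change of finitely many spins lowers its energy.
Two ground states are \emph{incongruent} if the set of bonds with $\nabla_e\sigma\ne\nabla_e\sigma'$ has positive lower density in the boxes $[-r,r]^d$.

For fixed $q$, extend $(g,\sigma^*)$ periodically and take any subsequential limit in law as $N\to\infty$.
The limit $(g,\sigma)$ is translation invariant, and $\sigma$ is almost surely a ground state for $g$.
We call the conditional law $\kappa_g$ of $\nabla\sigma$ given $g$ a \emph{metastate}~\cite{AW,NS2001}.
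It is a probability measure on ground states modulo the global symmetry.

\subsection{Main results}
In the first two theorems, $q$ and $N$ tend to infinity with no relation between them.
In particular, one may fix a large $q$ and let $N\to\infty$, at the price of an error that is small with $1/q$.

\begin{theorem}[Surface tension]\label{thm:tension}
Let $d\ge3$. There is $c_0=c_0(d)>0$ such that the following holds for any given site $x_0$, with probability tending to one as $\min(q,N)\to\infty$.
Every cut $W$ with $|W|\ge2$ and $x_0\in D(W)$ satisfies
\begin{align}
\cE(W)\ge c_0\sqrt L\;n(W).\label{eq:tension}
\end{align}
\end{theorem}

\begin{remark}
When $W^c$ is the small side, Eq.~\eqref{eq:tension} says that a droplet of volume $r^d$ around $x_0$ costs at least a constant times $r^{d-1}$.
In the droplet theory, the corresponding exponent is at most $(d-1)/2$~\cite{FH}.
When $W$ is the small side, the theorem prevents a low-lying configuration from agreeing with the ground state on an isolated island.
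\end{remark}

Although droplets are expensive, changing the whole system is cheap.

\begin{theorem}[Low-lying spectrum]\label{thm:spectrum}
Let $d\ge3$, and fix $y>0$ and $0<\varepsilon<1/3$. The following statements hold as $\min(q,N)\to\infty$.

(i) With probability tending to one, any two configurations with excitation energy at most $y/\beta_c$ have either $Q\ge1-\varepsilon$ or $Q\le\varepsilon$.
The first alternative is then an equivalence relation, whose classes we call valleys.

(ii) Let $0=X_1<X_2<\cdots$ be the lowest excitation energies of these valleys.
The point process $\{\beta_cX_j\}$ converges in law to
\begin{align}
\{\log(T_j/T_1):j\ge1\}\cap[0,y],
\end{align}
where $T_1<T_2<\cdots$ are the points of a Poisson process of unit rate on $(0,\infty)$.
\end{theorem}

\begin{remark}
The limit is the gap process of the random energy model.
In particular, the energy needed to change a fraction $1-\varepsilon$ of all bonds is asymptotically exponential with mean $1/\beta_c$, however large the volume.
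The proof also shows that, with high probability, the cheapest excitation that changes a given bond fills space in this way.
Newman and Stein~\cite{NS2026} have argued that related kinds of critical droplets are absent from the Ising spin glass.
Our theorems make no statement about Ising spins.
\end{remark}

Our main result concerns a fixed value of $q$.

\begin{theorem}[Incongruent ground states]\label{thm:ground}
Let $d\ge3$ and $\varepsilon>0$. There is $q_0(d,\varepsilon)$ such that, for $q\ge q_0$, every metastate has the following properties.

(i) Two configurations drawn independently from $\kappa_g$ have the same value of $\nabla_e$ on a given bond with probability at most $\varepsilon$, on average over $g$.

(ii) Almost surely, $\kappa_g$ has no atoms, and two configurations drawn independently from it are incongruent.

Consequently, for almost every $g$, the model on $\ZZ^d$ has a continuum of pairwise incongruent ground states.
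\end{theorem}

\section{Proof of main results}
Throughout, $d\ge3$, and $q$ and $N$ are large.
The constants $C,c>0$ depend only on $d$.
The constant $K$ may also depend on the auxiliary parameters $\delta,b,\theta,J,s$ introduced below, but never on $q$, $N$, a scale or a set.
The symbol $o(1)$ and the words ``with high probability'' refer to the limit $\min(q,N)\to\infty$ with the auxiliary parameters fixed.

For $S\subset V$, let $S^\circ=S\setminus\partial S$.
Let $E(S)$ be the set of bonds with both ends in $S$, and $E^+(S)$ the set of the $d|S|$ bonds that start in $S$.
Counting endpoints gives
\begin{align}
|E^+(S)\setminus E(S)|=n(S)/2.\label{eq:half}
\end{align}

The idea behind Theorem~\ref{thm:tension} is as follows.
Each spin has entropy $L$, and each bond carries about $L/d$ units of information on the ground state.
On the whole torus these amounts balance.
By Eq.~\eqref{eq:half}, the bonds inside $W$ fall short by $Ln(W)/2d$, so they cannot predict the ground state on $\partial W$.
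The missing information must be supplied from outside, and this forces the outside to favor $\sigma^*$ energetically over other boundary values.
Subsections A--D prove the unpredictability, and Subsection E converts it into energy.

\subsection{The gauge of the ground state}
A gauge transformation replaces $\sigma$ by $\sigma-\vartheta$ and $g_e(k)$ by $g_e(k+\nabla_e\vartheta)$.
It preserves both $H$ and $\gamma$.
We use this in the following form.

\medskip\noindent
(G) \emph{Suppose that a possibly randomized rule produces from the disorder a configuration on $S$, and commutes with the gauge transformations supported in $S$.
Then its output is uniform on $\ZZ_q^S$.
Hence $q^{|S|}$ times the probability of the output $0$, given the disorder, is a probability density with respect to $\gamma$.}
\medskip

All densities below are taken with respect to $\gamma$ or its marginals.
Define
\begin{align}
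h_e(k)=g_e(k+\nabla_e\sigma^*),\qquad t_e=h_e(0),\qquad u=\EE[t_e].
\end{align}
By symmetry, $u$ does not depend on $e$.
We have $X(\tau)=\sum_e[h_e(0)-h_e(\nabla_e\tau)]$.
By gauge invariance, $\sigma^*$ is uniform on $\ZZ_q^V$ and independent of $h$, and $h$ has the density
\begin{align}
p(h)=q^{|V|-1}\,\mathbf 1\{X(\tau)\ge0\text{ for all }\tau\}.
\end{align}
Thus $h$ is a standard Gaussian vector conditioned on a convex cone.
Such a vector is a $1$-Lipschitz image of a standard Gaussian vector~\cite{Caffarelli}.
Therefore the Gaussian concentration inequalities~\cite{Ledoux}
\begin{align}
\EE\, e^{F-\EE F}\le e^{\|F\|_{\rm Lip}^2/2},\qquad \operatorname{Var}F\le\|F\|_{\rm Lip}^2\label{eq:conc}
\end{align}
hold for Lipschitz functions of $h$, as they do for functions of $g$.

We call $F$ \emph{$\lambda$-regular on} $E'\subset E$ if $|F(h)-F(h')|\le\lambda\sum_{e\in E'}|h_e-h'_e|$, with the Euclidean norm on $\mathbb R^q$.
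In that case $\|F\|_{\rm Lip}\le\lambda|E'|^{1/2}$.
Taking maxima, or logarithms of sums or integrals of exponentials, preserves $\lambda$-regularity.

\begin{lemma}\label{lem:energy}
We have $u\le\beta_c$ and $u=(1-o(1))\beta_c$.
\end{lemma}
\begin{proof}
Positivity of the relative entropy of $p$ with respect to the density $\prod_e\exp(ut_e-u^2/2)$ gives $(|V|-1)L\ge|E|u^2/2$.
This is the upper bound.

Let $E_0$ be the set of the $(1-1/N)|E|$ bonds that do not wrap around the torus.
Let $M_0$ be the maximum of $\sum_{e\in E_0}g_e(\nabla_e\sigma)$, so that $u|E|=\EE M\ge\EE M_0$.
Fix $0<a<1$. For large $q$, the number $\pi=\PP(g_e(0)\ge a\beta_c)$ is at least $q^{-1/d}$.
Let $\mathcal Z$ count the configurations with $g_e(\nabla_e\sigma)\ge a\beta_c$ for all $e\in E_0$.

For $F\subset E_0$, let $\operatorname{rk}F$ be the number of bonds in a spanning forest of $F$.
Then $|F|\le d\operatorname{rk}F$, since no bond of $F$ starts at the lexicographically last site of a component.
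At most $q^{2|V|-\operatorname{rk}F}$ pairs of configurations have gradients that agree, within $E_0$, exactly on $F$.
Hence
\begin{align}
\frac{\EE\mathcal Z^2}{(\EE\mathcal Z)^2}\le\sum_{F\subset E_0}q^{-\operatorname{rk}F}\pi^{-|F|}\le2^{|E_0|}.
\end{align}
It follows that $M_0\ge a\beta_c|E_0|$ with probability at least $2^{-|E_0|}$.
Since $M_0$ is $|E_0|^{1/2}$-Lipschitz, Eq.~\eqref{eq:conc} gives $\EE M_0\ge(a\beta_c-\sqrt{2\log2})|E_0|$.
As $a<1$ is arbitrary, the lemma follows.
\end{proof}

Let $h_S$ be the restriction of $h$ to $E^+(S)$, let $p_S$ be its density, and set
\begin{align}
\Psi(S)=\log p_S(h_S)-L|S|.
\end{align}
This quantity satisfies
\begin{align}
\Psi(V)=-L,\qquad \EE\Psi(S)\ge-L|\partial S|\quad(S\ne V).\label{eq:area}
\end{align}
To see the second relation, apply (G) to the rule that fills $S^\circ$ optimally with zero boundary values.
The resulting density is a function of $h_S$ and equals $q^{|S^\circ|}$ almost surely.
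Positivity of relative entropy then gives $\EE\log p_S\ge L|S^\circ|$.

For disjoint $S$ and $B$, the increment $\Psi(S\cup B)-\Psi(S)+L|B|$ is the logarithm of the conditional density of $h_B$ given $h_S$.
By convexity of relative entropy,
\begin{align}
\EE[\Psi(S\cup B)-\Psi(S)]\ \text{ is nondecreasing in }S\subset B^c.\label{eq:super}
\end{align}
This supermodularity is our counterpart of the second Griffiths inequality of Ref.~\cite{OO}, which states that the pressure on the Nishimori line is supermodular in the couplings.

\subsection{Heating a skeleton}
The function $\Psi$ need not be Lipschitz.
We approximate it by giving a positive temperature to a thin set of spins.
For a connected set $S$ and $\beta\ge\sqrt{2L}$, define on $\ZZ_q^S$
\begin{align}
U_S(\eta)=\max\{H(\sigma):\sigma|_S=\eta\},\qquad
\mu_{S,\beta}(\eta)=\frac{e^{\beta U_S(\eta)}}{\sum_{\eta'}e^{\beta U_S(\eta')}}.
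\end{align}
We also set
\begin{align}
f(S,\beta)=-\log\mu_{S,\beta}(\sigma^*|_S)-L,\qquad
\Delta(\beta)=3L\bigl(\sqrt{2L}/\beta\bigr)^{1/2}.
\end{align}

\begin{lemma}\label{lem:freeze}
We have $\EE f(S,\beta)\le\Delta(\beta)|S|$ and
$\EE\exp\bigl[(f(S,\beta)-\Delta(\beta)|S|)/\beta\bigr]\le e^{2|S|}$.
\end{lemma}
\begin{proof}
Let $\cT$ be a spanning tree of $S$, and condition on the variables $g_e$ with $e\notin\cT$.
Then $U_S(\eta)$ equals $\sum_{e\in\cT}g_e(\nabla_e\eta)$ plus a fixed function.
For $e\in\cT$, let $\mu_e$ be the law of $\nabla_e\eta$ under $\mu_{S,\beta}$, and let $y_e=1-\max_k\mu_e(k)$.
Gaussian integration by parts gives
\begin{align}
\beta\,\EE y_e\le\beta\,\EE\Bigl[1-\sum_k\mu_e(k)^2\Bigr]=\EE\sum_kg_e(k)\mu_e(k)\le\EE\max_kg_e(k)\le\sqrt{2L}.
\end{align}
The entropy of $\mu_e$ is at most $2\sqrt{y_e}+Ly_e\le3L\sqrt{y_e}$, so its mean is at most $\Delta(\beta)$.

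Since $\sigma^*|_S$ maximizes $\mu_{S,\beta}$, the number $f+L$ is at most the entropy of $\mu_{S,\beta}$.
This entropy is at most $L$ plus the sum of the entropies of the $\mu_e$.
The conditional mean of $f$ is therefore at most $\Delta(\beta)|S|$.
Finally, $f=\log\sum_\eta e^{\beta U_S(\eta)}-\beta M-L$ is $2\beta$-regular on $\cT$ as a function of the remaining variables, and Eq.~\eqref{eq:conc} applies.
\end{proof}

For $a\in V$ and a power of two $\ell\le N$, the \emph{$\ell$-cubes of the grid $a$} are the sets $a+\ell z+\{0,\dots,\ell-1\}^d$ with $z\in\ZZ^d$.
All scales below are powers of two.

\begin{lemma}\label{lem:smooth}
Let $\ell<N$, and let $\Lambda$ be a connected union of $\ell$-cubes of one grid.
Let $B$ be one of these cubes, and let $P\subset\Lambda\setminus B$ be a union of such cubes.
For $\beta\ge\sqrt{2L}$ there is a function $\tilde\xi$ of $h_{P\cup B}$ with the following properties.

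(a) It is $4\beta$-regular on $E^+(\Lambda)$.

(b) Almost surely, $q^{|B|}e^{\tilde\xi}$ coincides with a probability density for $h_B$ that depends on $h_P$ as a parameter.

(c) $0\le\EE[\Psi(P\cup B)-\Psi(P)-\tilde\xi\,]\le C\Delta(\beta)|\Lambda|/\ell$.
\end{lemma}
\begin{proof}
Let $\Lambda'$ consist of $\Lambda$ and the $\ell$-cubes adjacent to it.
Let $S$ be the union of $\partial B'$ over the $\ell$-cubes $B'\subset\Lambda'$.
Then $S$ is connected, and $|S|\le C|\Lambda|/\ell$.
Consider the rule that draws $\eta$ from $\mu_{S,\beta}$ and fills $S^c$ optimally.
By (G), it defines a probability density
\begin{align}
\tilde p=q^{|V|}\mu_{S,\beta}(0)\,\chi_{\rm out}\prod_{B'\subset\Lambda'}\chi_{B'} .
\end{align}
Here $\chi_{B'}$ and $\chi_{\rm out}$ indicate that, with zero values on $S$, zero is the optimal filling of $(B')^\circ$ and of $V\setminus\Lambda'$, respectively.
The factor $\chi_{B'}$ depends only on the bonds in $E(B')$, and $\chi_{\rm out}$ depends on no bond of $E^+(\Lambda)$.

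For a union of cubes $P'\subset\Lambda$, the marginal of $\tilde p$ on $E^+(P')$ is thus $G_{P'}\prod_{B'\subset P'}\chi_{B'}$.
The function $G_{P'}>0$ is an integral of $\mu_{S,\beta}(0)$ against a measure that does not depend on $h_{P'}$.
Since $\log\mu_{S,\beta}(0)$ is $2\beta$-regular, so is $\log G_{P'}$.
Set
\begin{align}
\tilde\xi=\log G_{P\cup B}-\log G_P-L|B|.
\end{align}
This gives (a).
The function $\chi_Bq^{|B|}e^{\tilde\xi}$ integrates to one over $h_B$, and $\chi_B=1$ almost surely under $p$. This gives (b).

The expectation in (c) is the conditional relative entropy of $p$ with respect to $\tilde p$ for $h_B$ given $h_P$.
By the chain rule, it lies between $0$ and $\EE\log(p/\tilde p)=\EE f(S,\beta)$.
Lemma~\ref{lem:freeze} completes the proof.
\end{proof}

\subsection{Geometry of cuts and union bounds}
Put $\alpha=(d-1)/d$ and $\varphi(S)=\min(|S|,|S^c|)^\alpha$.
The isoperimetric inequality on the torus~\cite{BL} states that
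\begin{align}
n(S)\ge c\,\varphi(S).\label{eq:iso}
\end{align}
The next lemma is the torus version of a standard fact on boundary connectivity~\cite{Timar}.

\begin{lemma}\label{lem:tree}
For every cut $W$, there is a tree $\cT(W)$ in the lattice, with at most $Cn(W)$ sites, that contains all endpoints of $\Gamma(W)$.
\end{lemma}
\begin{proof}
Call two bonds adjacent if they lie on a common plaquette, and split $\Gamma(W)$ into components.
Each component meets every plaquette in an even number of bonds.
It therefore defines a class in the first cohomology group $\ZZ_2^d$ of the torus.
A nonempty proper subset of $\Gamma(W)$ cannot have the form $\Gamma(S)$, because $W$ and $W^c$ are connected.
Thus the classes of any proper subfamily of components are linearly independent, and there are at most $d+1$ components.

If there is more than one component, each has a nonzero class.
It then meets all $N^{d-1}$ coordinate circles in some direction, so $n(W)\ge N^{d-1}$.
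In this case the components can be joined by paths of total length $Cn(W)$.
Take a spanning tree of the union of these paths and the plaquettes that meet $\Gamma(W)$.
\end{proof}

A cut is \emph{anchored at} $x_0$ if the graph distance from $x_0$ to $D(W)$ is at most $2d|D(W)|^{1/d}$.
By Eq.~\eqref{eq:iso}, $x_0$ then lies within distance $Cn(W)$ of $\Gamma(W)$, and we may assume that $x_0\in\cT(W)$.
Counting trees and sets of bonds between their sites, we find that at most $e^{Cn}$ cuts anchored at $x_0$ have $n(W)=n$.

For a given grid and $m\ge1$, consider the families of at most $m$ of its $\ell$-cubes that are all visited by one walk from $x_0$ of length at most $m\ell^{d-1}$.
Let $\cF(\ell,m)$ be the set of these families.
A nonempty family is specified by $m$ points on the walk, whose increments $v_j\in\ZZ^d$ satisfy $\sum_j|v_j|_1\le m\ell^{d-1}$.
Therefore
\begin{align}
|\cF(\ell,m)|\le1+e^m\Bigl(\sum_{v\in\ZZ^d}e^{-|v|_1/\ell^{d-1}}\Bigr)^m\le(2\ell)^{Cm}.\label{eq:count}
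\end{align}
Both counts will be combined with the following bound.

\begin{lemma}\label{lem:union}
Let $\lambda\ge1$, and let the random variables $F_i$ have positive integer weights $m_i$.
Suppose that at most $e^{\lambda m}$ of them have weight $m$, and that $\EE e^{F_i}\le e^{\lambda m_i}$.
Then $\EE\sup_i(F_i/m_i)_+\le4\lambda$.
\end{lemma}
\begin{proof}
For $z\ge1$, the supremum exceeds $2\lambda+z$ with probability at most $\sum_{m\ge1}e^{-zm}\le2e^{-z}$.
\end{proof}

Fix a small $\theta>0$.
A set $W$ is \emph{thick} if every $S\subset W$ with $|S|\le|W|/2$ is joined to $W\setminus S$ by at least $\theta|S|^\alpha$ bonds.
The next lemma is a variant of the expander decomposition of a graph~\cite{KVV}.

\begin{lemma}\label{lem:pieces}
If $\theta$ is small enough, every cut $W$ can be partitioned into thick cuts $W_i$ so that the set $F$ of bonds between different pieces satisfies $|F|\le C\theta n(W)$.
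\end{lemma}
\begin{proof}
Let $\theta'=\theta/(2-2^\alpha)$, and choose a partition of $W$ that minimizes $|F|-\theta'\sum_i\varphi(W_i)$.
Comparison with the trivial partition and Eq.~\eqref{eq:iso} give
\begin{align}
|F|\le\theta'\sum_i\varphi(W_i)\le C\theta\bigl(n(W)+2|F|\bigr),
\end{align}
which proves the bound on $|F|$.

The function $\varphi$ is concave in the cardinality.
Hence splitting off $S\subset W_i$ with $|S|\le|W_i|/2$ raises $\sum_i\varphi(W_i)$ by at least $(2-2^\alpha)|S|^\alpha$.
By minimality, each $W_i$ is thick, and in particular connected.

Suppose that $W_i^c$ has a component that does not contain $W^c$.
This component is a union of pieces $W_j$.
Merging all of them with $W_i$ lowers $|F|$ by at least $\frac12\sum_jn(W_j)$.
It lowers the sum of the $\varphi$'s by at most $2\sum_j\varphi(W_j)$, because $|\varphi(S\cup S')-\varphi(S)|\le\varphi(S')$ for disjoint sets.
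By Eq.~\eqref{eq:iso}, this contradicts minimality when $\theta$ is small.
Hence $W_i^c$ is connected.
\end{proof}

The \emph{scale} of $W$ is the power of two $R\le N$ with $R/2<|W|^{1/d}\le R$.
If $R<N$, then $D(W)=W$ and $n(W)\ge cR^{d-1}$.

Let $W$ be thick, let $x\in W$, and let $v(j)$ count the sites of $W$ within distance $j$ of $x$.
As long as $v(j)\le|W|/2$, thickness gives $v(j+1)-v(j)\ge\theta v(j)^\alpha/2d$.
Consequently,
\begin{align}
v(j)>|W|/2\quad\text{or}\quad v(j)\ge j^d/K_\theta,\label{eq:growth}
\end{align}
where $K_\theta$ denotes a constant depending only on $d$ and $\theta$.
In particular, a thick set of scale $R$ has diameter at most $K_\theta R$.

\subsection{Unpredictability of boundary spins}
Fix $b\ge2$, and from now on let $\beta=b\sqrt L$.
For a cut $W$ and $\eta\in\ZZ_q^{\partial W}$, let $H_W(\eta)$ be the maximum of $\sum_{e\in E(W)}g_e(\nabla_e\sigma)$ over configurations on $W$ with boundary values $\eta$.
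Let $\nu_W$ be the probability measure proportional to $e^{\beta H_W(\eta)}$.
It predicts the boundary spins from the disorder inside $W$.
Since $\sigma^*$ is optimal in $W^\circ$,
\begin{align}
\Phi(W):=-\log\nu_W(\sigma^*|_{\partial W})
=\log\sum_\eta\exp\Bigl(\beta\max_{\tau|_{\partial W}=\eta}\sum_{e\in E(W)}[h_e(\nabla_e\tau)-h_e(0)]\Bigr).\label{eq:Phi}
\end{align}
The right-hand side is $2\beta$-regular on $E(W)$.
For fixed $\delta>0$, our aim is the inequality
\begin{align}
\Phi(W)\ge\Bigl(\frac1{2d}-\delta\Bigr)L\,n(W).\label{eq:goal}
\end{align}

\begin{proposition}\label{prop:thick}
Fix $\delta$, $b$ and $\theta$.
For each $x_0$ and $R$, with high probability uniformly in $x_0$ and $R$, Eq.~\eqref{eq:goal} holds for all thick cuts of scale $R$ anchored at $x_0$.
\end{proposition}

\begin{proof}
Let $W$ range over these cuts, and write $n=n(W)$.
In this proof, $Z$ denotes a nonnegative random variable that does not depend on $W$ and satisfies $\EE Z\le KL^{7/8}$.
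It may change from line to line.

\emph{Step 1: reduction to $\Psi$.}
Apply (G) to the rule that draws $\eta$ from $\nu_W$ and fills $W^\circ$ optimally.
This gives a density on $E(W)$ that equals $q^{|W|}e^{-\Phi(W)}$ almost surely.
Multiplying it by $\exp(ut_e-u^2/2)$ for each $e\in E^+(W)\setminus E(W)$, we obtain a probability density for $h_W$.
Its ratio to $p_W$ has mean at most one.
Lemma~\ref{lem:union} therefore gives
\begin{align}
\Phi(W)\ge-\Psi(W)+\sum_{e\in E^+(W)\setminus E(W)}\Bigl(ut_e-\frac{u^2}2\Bigr)-nZ.
\end{align}
By Eq.~\eqref{eq:conc} and Lemma~\ref{lem:union}, replacing each $t_e$ by $u$ costs at most $nZ$.
By Eq.~\eqref{eq:half} and Lemma~\ref{lem:energy}, the sum then becomes $nu^2/4=(1-o(1))Ln/2d$.
Since $Z/L\to0$ in probability, it suffices to prove
\begin{align}
\Psi(W)\le\tfrac12\delta Ln+nZ.\label{eq:Psi}
\end{align}

\emph{Step 2: decomposition of the complement.}
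Fix a grid $a$.
Let $\overline W$ be the union of the $R$-cubes that meet $W$.
Partition $\overline W\setminus W$ into maximal cubes of the grid, and let $\cB_\ell$ be the family of those of side $\ell$.
Here $\ell<R$.

If $B\in\cB_\ell$, its parent cube meets $W$.
By Eq.~\eqref{eq:growth}, at least $\ell^d/K_\theta$ sites of $W$ lie within distance $C\ell$ of $B$.
Join each of them to each site of $B$ by a shortest path that adjusts the coordinates in order.
Every such path crosses $\Gamma(W)$, and no bond is used more than $C\ell^{d+1}$ times.
Thus $B$ is contained in the set $V_\ell$ of sites that have at least $\ell^{d-1}/K_\theta$ bonds of $\Gamma(W)$ within distance $C\ell$.
The set $V_\ell$ does not depend on the grid, and double counting gives
\begin{align}
|V_\ell|\le K_\theta\,\ell n,\qquad|\cB_\ell|\le K_\theta\,n\ell^{1-d}.\label{eq:whitney}
\end{align}
A walk around $\cT(W)$, with a detour of length $C\ell$ for each cube, visits all of $\cB_\ell$.
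Hence a nonempty $\cB_\ell$ belongs to $\cF(\ell,m)$ for some $m\le Kn\ell^{1-d}$.

Let $J\ge1$ be a parameter.
Let $r(\ell)$ be the least power of two not smaller than $J\ell^{1+1/(16d)}$, or $N$ if that is smaller.
Then
\begin{align}
(r(\ell)/\ell)^d\le K\ell^{1/16}.\label{eq:r}
\end{align}
For an $\ell$-cube $B$, let $\widehat B$ be the $r(\ell)$-cube that contains it.

If $R=N$, put $\Lambda=V$.
If $R<N$, all the sets $\overline W$ lie in one ball of radius $KR$ around $x_0$, and we let $\Lambda$ be the union of the $r(R)$-cubes that meet this ball.
In both cases $\Lambda$ does not depend on $W$, and it contains $\overline W$ and every $\widehat B$ with $B\in\cB_\ell$.

\emph{Step 3: the chain rule.}
Choose a total order on $V$ in which every cube of the grid $0$ is an interval, and let $\prec$ be its translate by $a$.
For $x\in P\subset V$ and $S\subset P$, put
\begin{align}
\xi^P(x)=\Psi(\{x'\in P:x'\preceq x\})-\Psi(\{x'\in P:x'\prec x\}),\qquad
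\xi^P(S)=\sum_{x\in S}\xi^P(x).
\end{align}
By Eq.~\eqref{eq:super}, $\EE\xi^P(x)$ is nondecreasing in $P$.
For a cube $S$, the sum telescopes to a single increment of $\Psi$.

For an $\ell$-cube $B$ with $\ell<R$, let $\tilde\xi(B)$ be the approximation of $\xi^{\widehat B}(B)$ given by Lemma~\ref{lem:smooth}, applied in $\widehat B$ at the inverse temperature
\begin{align}
\beta_\ell=L^{3/4}\ell^{1/4}.
\end{align}
We have $\Delta(\beta_\ell)\le4L^{7/8}\ell^{-1/8}$. Together with Eq.~\eqref{eq:r}, this gives
\begin{align}
\EE\tilde\xi(B)\ge\EE\xi^{\widehat B}(B)-KL^{7/8}\ell^{\,d-1-1/16}.\label{eq:loss}
\end{align}

We now build a probability density for $h_\Lambda$.
Start from $p_W$, and run through the cubes of $\cB=\bigcup_\ell\cB_\ell$ and the sites of $\Lambda\setminus\overline W$ in the order $\prec$.
For a cube, use the density of Lemma~\ref{lem:smooth}(b).
For a site, use the true conditional density given all preceding sites of $\Lambda$.
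Each factor is conditioned only on variables that have already been generated, so the product is a probability density.
Its ratio to $p_\Lambda$ has mean at most one, and the logarithm of this ratio is $\Psi(W)+\sum_{B\in\cB}\tilde\xi(B)-\xi^\Lambda(\overline W)$.
By Lemma~\ref{lem:union},
\begin{align}
\Psi(W)\le\xi^\Lambda(\overline W)-\sum_{B\in\cB}\tilde\xi(B)+nZ.\label{eq:chain}
\end{align}

\emph{Step 4: fluctuations.}
Consider the sum of $\EE\tilde\xi(B)-\tilde\xi(B)$ over a family in $\cF(\ell,m)$, and write $r=r(\ell)$.
A bond enters at most $(r/\ell)^d$ terms, and each term involves at most $dr^d$ bonds.
The squared Lipschitz constant of the sum is therefore at most $16\beta_\ell^2(r/\ell)^d\,mdr^d$.
This is at most $mv_\ell^2$, where $v_\ell=KL^{3/4}\ell^{d/2+5/16}$.

By Eqs.~\eqref{eq:conc} and~\eqref{eq:count} and Lemma~\ref{lem:union}, all these sums are bounded by $mZ_\ell$, simultaneously for all $m$, where $Z_\ell\ge0$ and $\EE Z_\ell\le Cv_\ell\log(2\ell)$.
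Using $m\le Kn\ell^{1-d}$, we obtain
\begin{align}
\sum_{B\in\cB}\bigl(\EE\tilde\xi(B)-\tilde\xi(B)\bigr)\le Kn\sum_\ell\ell^{1-d}Z_\ell\le nZ.\label{eq:fluct}
\end{align}
The last step uses $d\ge3$: in that case $\ell^{1-d/2+5/16}\le\ell^{-3/16}$, so the means are summable over powers of two.

Next we treat $\xi^\Lambda(\overline W)$.
It is deterministic when $R=N$.
When $R<N$, it is a sum of terms $\xi^\Lambda(B)$ taken from a fixed list of at most $K$ cubes of side $R$.
Approximate such a term by the function $\tilde\xi$ of Lemma~\ref{lem:smooth}, applied in $\Lambda$ at the inverse temperature $\beta_R$.
The difference $\zeta=\xi^\Lambda(B)-\tilde\xi$ satisfies $\EE e^{-\zeta}\le1$ by (b), so $\EE\zeta_+\le\EE\zeta+1$.
By (a), (c) and Eq.~\eqref{eq:conc},
\begin{align}
\EE\bigl(\xi^\Lambda(B)-\EE\xi^\Lambda(B)\bigr)_+\le\EE\zeta+1+K\beta_R\,r(R)^{d/2}\le KL^{7/8}R^{d-1}.
\end{align}
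Since $n\ge cR^{d-1}$, it follows that $\xi^\Lambda(\overline W)\le\EE\xi^\Lambda(\overline W)+nZ$.

We insert this bound and Eqs.~\eqref{eq:loss} and~\eqref{eq:fluct} into Eq.~\eqref{eq:chain}.
By Eq.~\eqref{eq:whitney}, the errors in Eq.~\eqref{eq:loss} add up to at most $KL^{7/8}n$.
Using also $\EE\xi^\Lambda(\overline W)\le\EE\xi^V(\overline W)$, we arrive at
\begin{align}
\Psi(W)\le\EE\xi^V(W)+\sum_{B\in\cB}\EE\bigl[\xi^V(B)-\xi^{\widehat B}(B)\bigr]+nZ.\label{eq:means}
\end{align}

\emph{Step 5: average over the grid.}
Equation~\eqref{eq:means} holds for every $a\in V$, and its left-hand side does not depend on $a$.
We average it over $a$.
Let $B_r(x)$ be the $r$-cube that contains $x$.
By translation invariance, the average of $\EE\xi^{B_r(x)}(x)$ is $r^{-d}$ times the mean of $\Psi$ on an $r$-cube.
By Eq.~\eqref{eq:area}, it is at least $-2dL/r$ for $r<N$, and it is negative for $r=N$.
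In particular, the first term of Eq.~\eqref{eq:means} has a negative average.

The second term is at most
\begin{align}
\sum_\ell\sum_{x\in V_\ell}\EE\bigl[\xi^V(x)-\xi^{B_{r(\ell)}(x)}(x)\bigr],
\end{align}
because all summands are nonnegative.
A summand vanishes if $r(\ell)=N$, and otherwise its average is at most $2dL/r(\ell)$.
By Eq.~\eqref{eq:whitney}, the average of the second term is at most
\begin{align}
\sum_\ell K_\theta\,\ell n\,\frac{2dL}{J\ell^{1+1/(16d)}}\le\frac{K_\theta Ln}{J}.
\end{align}
Since $K_\theta$ does not depend on $J$, a large choice of $J$ proves Eq.~\eqref{eq:Psi}.
\end{proof}

\begin{proposition}\label{prop:all}
Fix $\delta$ and $b$. With high probability, Eq.~\eqref{eq:goal} holds for all cuts with $x_0\in D(W)$.
\end{proposition}

\begin{proof}
For each $W$, fix a partition as in Lemma~\ref{lem:pieces}, and write $n=n(W)$.
For small $\theta$ we have $n\le\sum_in(W_i)\le2n$.
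Let $\operatorname{osc}_e=\max_kg_e(k)-\min_kg_e(k)$, whose mean is at most $2\sqrt{2L}$.
The set $\bigcup_i\partial W_i$ consists of $\partial W$ and the endpoints of $F$.
Equation~\eqref{eq:Phi} therefore gives
\begin{align}
\Phi(W)\ge\sum_i\Phi(W_i)-2L|F|-\beta\sum_{e\in F}\operatorname{osc}_e.\label{eq:glue}
\end{align}
By Eq.~\eqref{eq:conc} and Lemma~\ref{lem:union}, with high probability the subtracted terms are at most $(Cb\theta+o(1))Ln$ for all $W$.
We choose $\theta$ so that this is at most $\delta Ln$.

The pieces of scale $N$ are anchored at $x_0$.
This is immediate if $|W_i|\le|V|/2$.
Otherwise $|W|>|V|/2$, and $x_0\in W^c\subset D(W_i)$.
Proposition~\ref{prop:thick} thus applies to these pieces directly.

For $R<N$ and an $R$-cube $B$ of the grid $0$, define
\begin{align}
Y_B=\max_{W'}\Bigl(\Bigl(\frac1{2d}-\delta\Bigr)L\,n(W')-\Phi(W')\Bigr)_+ .
\end{align}
The maximum runs over the thick cuts of scale $R$ that meet $B$, and is zero if there are none.
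These cuts are anchored at every site of $B$, so Proposition~\ref{prop:thick} gives $\PP(Y_B=0)\ge1/2$.
Moreover, $Y_B$ is $2\beta$-regular on the bonds within distance $KR$ of $B$.
By Eq.~\eqref{eq:conc} and Chebyshev's inequality, $\EE Y_B\le K\beta R^{d/2}$.
A sum of $Y_B$ over at most $m$ distinct cubes has Lipschitz constant at most $K\beta R^{d/2}\sqrt m$.
By Eq.~\eqref{eq:count} and Lemma~\ref{lem:union}, its value on any family in $\cF(R,m)$ is at most $mZ_R$, where $\EE Z_R\le K\beta R^{d/2}\log(2R)$.

There are at most $CnR^{1-d}$ pieces of scale $R$.
Assign to each an $R$-cube that it meets.
A cube is used at most $K$ times, since the pieces are disjoint, have volume greater than $(R/2)^d$ and have diameter at most $KR$.
The union of $\cT(W)$ and the $\cT(W_i)$ is connected, because adjacent parts of the partition $\{W^c,W_1,W_2,\dots\}$ share a boundary bond.
This union contains $x_0$ and has at most $Cn$ sites, and each assigned cube lies within distance $KR$ of it.
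The assigned cubes, if there are any, therefore form a family in $\cF(R,m)$ with $m\le KnR^{1-d}$.
Hence, with high probability,
\begin{align}
\sum_i\Phi(W_i)\ge\Bigl(\frac1{2d}-\delta\Bigr)L\sum_in(W_i)-Kn\sum_RR^{1-d}Z_R
\end{align}
for all $W$.
Since $d\ge3$, the last sum has mean at most $K\sqrt L$.
We may assume $\delta<1/2d$.
Together with Eq.~\eqref{eq:glue}, this proves Eq.~\eqref{eq:goal} with $3\delta$ in place of $\delta$, which suffices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tension}}
Let $W$ be a cut with $x_0\in D(W)$, and write $A=W^c$, $\Gamma=\Gamma(W)$ and $n=n(W)$.
For $\eta\in\ZZ_q^{\partial W}$, let $I(\eta)$ be the maximum of $\sum_{e\in E(A)\cup\Gamma}g_e(\nabla_e\sigma)$ over the spins in $A$, with boundary values $\eta$.
For a configuration $\sigma$, we write $I(\sigma)=I(\sigma|_{\partial W})$.
Let $I^{\ne}(\sigma)$ be the same maximum, restricted to spins that differ from $\sigma$ at every site of $\partial A$.
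Then
\begin{align}
\cE(W)=I(\sigma^*)-I^{\ne}(\sigma^*).\label{eq:EI}
\end{align}
Let $\bar I$ be the average of $I(\eta)$ over the disorder on $\Gamma$.
It depends only on the disorder on $E(A)$.
It does not depend on $\eta$, because a change of $\eta$ only permutes the entries of each $g_e$ with $e\in\Gamma$.

\emph{Upper bound on $I^{\ne}$.}
Fix a deterministic $\sigma$, and consider the variables $g_e(k)$ with $e\in\Gamma$ and $k\ne\nabla_e\sigma$.
The function $I^{\ne}(\sigma)$ is increasing in them and involves no other variables on $\Gamma$.
The event that $\sigma$ is a ground state is decreasing in them.
By the Harris inequality~\cite{Harris}, increasing and decreasing functions of independent variables are negatively correlated.
Moreover, $I^{\ne}(\sigma)\le I(\sigma)$, and $I(\sigma)$ is $\sqrt n$-Lipschitz in the disorder on $\Gamma$.
Conditioning on the remaining variables and then summing over $\sigma$, we obtain
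\begin{align}
\EE\exp\bigl(I^{\ne}(\sigma^*)-\bar I\,\bigr)\le e^{n/2}.\label{eq:harris}
\end{align}

\emph{Lower bound on $I$.}
Let $S$ be the set of sites of $\cT(W)$, and let $\nu_W[\cdot]$ denote the average under $\nu_W$.
Since $\partial W\subset S$, Jensen's inequality gives
\begin{align}
e^{\beta M+L+f(S,\beta)}=\sum_{\eta\in\ZZ_q^S}e^{\beta U_S(\eta)}
\ge\sum_{\eta\in\ZZ_q^{\partial W}}e^{\beta H_W(\eta)+\beta I(\eta)}
\ge e^{\beta H_W(\sigma^*|_{\partial W})+\Phi(W)+\beta\nu_W[I]}.
\end{align}
As $M=H_W(\sigma^*|_{\partial W})+I(\sigma^*)$, it follows that
\begin{align}
I(\sigma^*)\ge\nu_W[I]+\frac{\Phi(W)-L-f(S,\beta)}\beta.\label{eq:gain}
\end{align}
The measure $\nu_W$ does not depend on the disorder on $\Gamma$.
Thus Eq.~\eqref{eq:conc} gives $\EE\exp(\bar I-\nu_W[I])\le e^{n/2}$.

\emph{Conclusion.}
Define $\delta>0$ by $4\delta=1/2d-1/(4d-2)$.
Since $\Delta(b\sqrt L)\le4L/\sqrt b$ and $|S|\le Cn$, we can fix $b$ so that $\Delta(\beta)|S|\le\delta Ln$.
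We apply Lemma~\ref{lem:union} to the two exponential moments above and to that of Lemma~\ref{lem:freeze}.
Combining the result with Eqs.~\eqref{eq:EI} and~\eqref{eq:gain} and Proposition~\ref{prop:all}, we find that with high probability
\begin{align}
\cE(W)\ge\frac{\sqrt L}b\Bigl[\Bigl(\frac1{2d}-3\delta\Bigr)n-1\Bigr]\label{eq:final}
\end{align}
for all $W$ with $x_0\in D(W)$.

If both sides of the cut have at least two sites, then $n\ge4d-2$.
Indeed, if $|D(W)|<N$, then $D(W)$ meets at least $2d-1$ coordinate circles and contains none of them.
If $|D(W)|\ge N$, the claim follows from Eq.~\eqref{eq:iso}.
For these cuts, Eq.~\eqref{eq:final} gives $\cE(W)\ge(\delta/b)\sqrt L\,n$.

Only the case $A=\{x_0\}$ remains.
Here $I(\sigma^*)=\sum_{e\in\Gamma}t_e$ has bounded variance and mean $2du=(2\sqrt2-o(1))\sqrt{dL}$.
On the other hand, $\bar I$ is the mean of the maximum of $q$ centered Gaussian variables of variance $2d$, so $\bar I\le2\sqrt{dL}$.
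By Eq.~\eqref{eq:harris}, $\cE(W)\ge\frac12\sqrt{dL}$ with high probability.
Theorem~\ref{thm:tension} follows.\qed

\subsection{Proof of Theorem~\ref{thm:spectrum}}
Call a site \emph{good} if the conclusion of Theorem~\ref{thm:tension} holds for it, and call a bond good if both its endpoints are good.
The \emph{clusters} of $\tau$ are the connected components of its level sets.

Let $\cC$ be a cluster, and let $A$ run over the components of $V\setminus\cC$.
Each $A^c$ is a cut.
Subtract a constant so that $\tau=0$ on $\cC$.
Then $\tau\ne0$ everywhere on $\partial A$, and $X(\tau)=\sum_AX(\tau\mathbf 1_A)$.
Hence
\begin{align}
X(\tau)\ge\sum_A\cE(A^c),\label{eq:sum}
\end{align}
where every term is nonnegative.

\begin{lemma}\label{lem:dich}
If $X(\tau)<c_0\sqrt L$, then either all good sites lie in one cluster of $\tau$, or every good site is a cluster by itself.
\end{lemma}
\begin{proof}
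Otherwise some good site lies in a cluster $\cC$ with $|\cC|\ge2$, and another lies in a component $A$ of $V\setminus\cC$.
One of the two lies in $D(A^c)$.
Equations~\eqref{eq:tension} and~\eqref{eq:sum} then give $X(\tau)\ge c_0\sqrt L$.
\end{proof}

Fix a bond $e$, and let $M_k$ be the maximum of $H$ subject to $\nabla_e\sigma=k$.
Call the disorder \emph{typical} if $e$ is good and at most a fraction $\varepsilon/4$ of the sites are not good.
By Theorem~\ref{thm:tension} and Markov's inequality, this holds with high probability.
For typical disorder, Lemma~\ref{lem:dich} shows that every $\sigma$ with excitation energy less than $c_0\sqrt L$ satisfies
\begin{align}
Q(\sigma,\sigma^*)\ge1-\frac\varepsilon2\ \text{ if }\nabla_e\sigma=\nabla_e\sigma^*,\qquad
Q(\sigma,\sigma^*)\le\frac\varepsilon4\ \text{ otherwise}.\label{eq:nearfar}
\end{align}

Put $\lambda=y/\beta_c$, and let $g^{(k)}$ be obtained from $g$ by adding $\lambda$ to $g_e(k)$.
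If $M_k>M-\lambda$, the ground state of $g^{(k)}$ has $\nabla_e\sigma=k$.
By a Gaussian change of variables, the expected number of such $k$ for which $g^{(k)}$ is not typical is at most
\begin{align}
\EE\bigl[\mathbf 1\{g\text{ is not typical}\}\,e^{\lambda t_e-\lambda^2/2}\bigr].
\end{align}
This tends to zero by the Cauchy--Schwarz inequality, because $\EE e^{2\lambda t_e}\le e^{2y+2\lambda^2}$.

A configuration with excitation energy at most $\lambda$ for $g$ has excitation energy at most $2\lambda$ for $g^{(k)}$.
With high probability, we may therefore apply Eq.~\eqref{eq:nearfar} for each of these $g^{(k)}$.
By the triangle inequality, two such configurations have $Q\ge1-\varepsilon$ if they have the same value of $\nabla_e$, and $Q\le\varepsilon$ otherwise.
This proves (i).
It also identifies the $X_j$ with those numbers $M-M_k$ that do not exceed $\lambda$.

For (ii), write $M_k=g_e(k)+a_k$, where $(a_k)$ is independent of $g_e$, and condition on $(a_k)$.
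Let $\cN$ be the standard Gaussian distribution function.
We realize the $M_k$ as the highest points of independent Poisson processes, the $k$th having on average $-\log\cN(z-a_k)$ points above $z$.
Let $z_1>z_2>\cdots$ be the points of their superposition, and let $k_j$ label the process that contains $z_j$.
Put
\begin{align}
\Theta(z)=-\sum_k\log\cN(z-a_k),
\end{align}
and let $z(\cdot)$ be its inverse function.
The numbers $T_j=\Theta(z_j)$ form a Poisson process of unit rate, independent of $(a_k)$.
Given $(a_k)$ and $T_j=t$, the label $k_j$ equals $k$ with probability $w_k(t)$ proportional to $(\cN'/\cN)(z(t)-a_k)$.
After averaging over $(a_k)$, the variable $z_1-a_{k_1}$ has the law of $t_e$.

Differentiation gives
\begin{align}
-tz'(t)=\sum_kw_k(t)\,\psi(z(t)-a_k),\qquad\psi=-\frac{\cN\log\cN}{\cN'} .
\end{align}
Here $0<\psi(x)\le C(1+|x|)$, and $x\psi(x)\to1$ as $x\to\infty$.
By Lemma~\ref{lem:energy} and the Gaussian tail bound for $t_e-u$ implied by Eq.~\eqref{eq:conc},
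\begin{align}
\EE\int_0^\infty\bigl|\beta_c\,tz'(t)+1\bigr|e^{-t}\,dt\le\EE\bigl|\beta_c\psi(t_e)-1\bigr|\longrightarrow0 .
\end{align}
Hence $\beta_c(z_1-z_j)-\log(T_j/T_1)\to0$ in probability for each $j$.

It remains to show that $k_1,\dots,k_j$ are distinct with high probability, for then $z_1,\dots,z_j$ are the $j$ largest of the $M_k$.
The law of each $T_i$ is fixed and absolutely continuous with respect to that of $T_1$.
So the inequality $z_i-a_{k_i}\ge\beta_c/2$, which holds with high probability for $i=1$, does so for every fixed $i$.
Fix $t$, and let $\pi_k$ be the mean number of points of the $k$th process above $\max(z(t),a_k+\beta_c/2)$.
Then $\sum_k\pi_k\le t$ and $\pi_k\le-\log\cN(\beta_c/2)$.
The probability that some process has two such points is at most $\sum_k\pi_k^2=o(1)$.
Letting $t\to\infty$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:ground}}
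We show that perturbing a few distant bonds changes the ground state near the origin.

\emph{The perturbation.}
Fix $0<s<1$ with $9\sqrt s<c_0$.
Let $F$ be a set of $m$ bonds of the torus.
For $e\in F$, write
\begin{align}
g_e=\sqrt{1-s}\,g^0_e+\sqrt s\,g^1_e,\qquad g'_e=\sqrt{1-s}\,g^0_e+\sqrt s\,g^2_e,
\end{align}
with independent standard Gaussian vectors $g^0_e,g^1_e,g^2_e$.
Put $g'_e=g_e$ for $e\notin F$.
Let $\mathcal A$ be the $\sigma$-field generated by $g^0$ and the disorder outside $F$.
Given $\mathcal A$, the disorders $g$ and $g'$ are independent and identically distributed.
Let $\sigma'=\sigma^*+\tau$ be a ground state for $g'$, and let $M'$ be the corresponding maximum.

Set
\begin{align}
\Sigma=\sum_{e\in F}(g'_e-g_e)(\nabla_e\sigma^*),\qquad
\rho_e=\max_k|g'_e(k)-g_e(k)|,\qquad
F_1=\{e\in F:\nabla_e\tau\ne0\}.
\end{align}
Evaluating the energy for $g'$ at $\sigma^*$ and at $\sigma'$ gives
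\begin{align}
\Sigma\le M'-M\le\Sigma+2\sum_{e\in F_1}\rho_e-X(\tau).\label{eq:compare}
\end{align}

Given $g$, the vector $g'_e-g_e$ equals $-sg_e$ plus an independent centered Gaussian vector.
Thus $\Sigma$ has mean $-sum$ and, by Eq.~\eqref{eq:conc}, variance at most $Cm$.
The difference $M'-M$ has mean zero and variance at most $2m$.
The $\rho_e$ are independent, with mean at most $4\sqrt{sL}$ and variance at most $2$.
By Chebyshev's inequality, except on an event of probability $K/(mL)$, we have
\begin{align}
\Sigma\le-\tfrac34\,s\,u\,m,\qquad
M'-M>-\tfrac14\,s\,u\,m,\qquad
2\sum_{e\in F}(\rho_e-4\sqrt{sL})_+\le\tfrac14\,s\,u\,m.\label{eq:three}
\end{align}
When Eq.~\eqref{eq:three} holds, Eq.~\eqref{eq:compare} and $u\le\sqrt L$ imply
\begin{align}
X(\tau)\le2\sum_{e\in F}\rho_e<c_0\sqrt L\,m.\label{eq:Xsmall}
\end{align}

We shall pass to the limit $N\to\infty$ as follows.
Let $g_\Lambda$ be the disorder in a fixed finite box $\Lambda$.
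Its law is the same for all large $N$.
Hence, along the subsequence that defines the metastate, expectations converge for all bounded \emph{measurable} functions of $g_\Lambda$ and finitely many spins.

\emph{Proof of (i).}
Let $e$ be the given bond, and let $F$ consist of a single bond $e'$ outside $\Lambda$.
With high probability, $e$ and $e'$ are good and Eq.~\eqref{eq:three} holds.
Then $F_1\ne\emptyset$ by Eq.~\eqref{eq:compare}, so the endpoints of $e'$ lie in different clusters.
By Eq.~\eqref{eq:Xsmall} and Lemma~\ref{lem:dich}, $\nabla_e\tau\ne0$.
For $q$ and $N$ large, with a threshold for $q$ that does not depend on $\Lambda$, Jensen's inequality gives
\begin{align}
\EE\sum_k\PP(\nabla_e\sigma^*=k\mid g_\Lambda)^2\le\EE\sum_k\PP(\nabla_e\sigma^*=k\mid\mathcal A)^2=\PP(\nabla_e\tau=0)\le\varepsilon .
\end{align}
The conditional probabilities on the left converge weakly in $L^2$, so the bound persists as $N\to\infty$.
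Letting $\Lambda\uparrow\ZZ^d$ and using martingale convergence proves (i).

\emph{Absence of atoms.}
In the limit law, the spins $\sigma_x$ are independent, uniform and independent of $h$.
By Eq.~\eqref{eq:conc}, spatial averages of bounded local Lipschitz functions of $h$ have vanishing variance, so $h$ is ergodic.
The product of an ergodic field and an independent identically distributed field is ergodic.
Hence $(g,\sigma)$ is ergodic, and the translation-invariant quantity $w=\kappa_g(\{\nabla\sigma\})$ is almost surely constant.
Suppose that $w>0$.
Then $\kappa_g$ is supported on $1/w$ points.

We return to the torus.
Let $\mathcal G$ be the event that the origin is good and that the number $m_0$ of bonds of $F$ that are not good satisfies $8\sqrt{sL}\,m_0\le\frac14s\,u\,m$.
By Theorem~\ref{thm:tension}, Lemma~\ref{lem:energy} and Markov's inequality, $\PP(\mathcal G)\ge3/4$ for large $q$ and $N$, whatever $m$ and $F$ are.
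We fix such a $q$.

Given $m$, use Eq.~\eqref{eq:iso} to choose $r\ge2$ such that $n(W)\ge m$ for every cut with $|D(W)|\ge r$.
Let $\Lambda_0$ be a box around the origin with at least $r$ sites.
Let $Y$ and $Y'$ be the restrictions of $\nabla\sigma^*$ and $\nabla\sigma'$ to $E(\Lambda_0)$.
We claim that, if the bonds of $F$ are at mutual distance at least $r$, then
\begin{align}
\PP(\mathcal G,\ Y=Y')\le K/(mL).\label{eq:chaos}
\end{align}

Suppose that $\mathcal G$ occurs, that $Y=Y'$ and that Eq.~\eqref{eq:three} holds.
Let $\cC$ be the cluster of $\tau$ that contains $\Lambda_0$, and let $A$ be a component of $V\setminus\cC$.
If $A^c$ were the small side of the cut, then Eq.~\eqref{eq:tension} at the origin and Eq.~\eqref{eq:sum} would contradict Eq.~\eqref{eq:Xsmall}.
So each $A$ is the small side.

Every bond of $F_1$ has an endpoint in some $A$.
If $A$ touches more than one bond of $F$, then $|A|\ge r$, and hence $n(A)\ge m$.
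In all cases, $n(A)$ is at least the number of bonds of $F$ that $A$ touches.
Applying Eq.~\eqref{eq:tension} to those $A$ that touch a good bond, and using Eq.~\eqref{eq:sum}, we get
\begin{align}
X(\tau)\ge8\sqrt{sL}\,\bigl(|F_1|-m_0\bigr).
\end{align}
Equations~\eqref{eq:compare} and~\eqref{eq:three} now give
\begin{align}
M'-M\le-\tfrac34\,s\,u\,m+\tfrac14\,s\,u\,m+8\sqrt{sL}\,m_0\le-\tfrac14\,s\,u\,m .
\end{align}
This contradicts Eq.~\eqref{eq:three} and proves Eq.~\eqref{eq:chaos}.

In the limit law, $Y$ belongs to a list of at most $1/w$ values determined by $g$.
For a sufficiently large box $\Lambda$, there is therefore a list $\mathcal L$ of at most $1/w$ values, determined by $g_\Lambda$, that contains $Y$ with probability greater than $3/4$.
The same is true on the torus for large $N$ in the subsequence.
Place $F$ outside $\Lambda$, so that $\mathcal L$ is $\mathcal A$-measurable.
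Conditional independence and the Cauchy--Schwarz inequality give
\begin{align}
\PP(\mathcal G,\ Y=Y')\ge\EE\sum_{\eta\in\mathcal L}\PP(\mathcal G,\ Y=\eta\mid\mathcal A)^2\ge w\,\PP(\mathcal G,\ Y\in\mathcal L)^2\ge\frac w4 .
\end{align}
For large $m$, this contradicts Eq.~\eqref{eq:chaos}.
Thus $w=0$, and $\kappa_g$ has no atoms.

\emph{Incongruence.}
Two independent samples from $\kappa_g$ are now almost surely distinct, and their joint law with $g$ is translation invariant.
By the ergodic theorem, the set of bonds on which they differ has a density.
On the invariant event that this density vanishes, each bond belongs to the set with probability zero.
Since the set is nonempty, its density is almost surely positive.
This proves (ii).

Finally, we use Mycielski's theorem~\cite{Mycielski}: if $\kappa$ is an atomless Borel probability measure on a Polish space and $\mathcal R$ is a Borel relation of full $\kappa\otimes\kappa$ measure, then there is a set of the cardinality of the continuum all of whose distinct pairs lie in $\mathcal R$.
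We apply it to $\kappa_g$ and the relation of being incongruent ground states.
This proves the last assertion of Theorem~\ref{thm:ground}.\qed

\section{Conclusion}
We have shown that the nearest-neighbor Potts gauge glass with centered Gaussian disorder has a continuum of incongruent ground states when $d\ge3$ and $q$ is large.
On a large torus, its lowest excitations change nearly all bonds, and their energies approach the statistics of the random energy model as $q$ grows.
At zero temperature, a landscape of mean-field type is therefore compatible with short-range interactions in three dimensions.
The two properties used on the Nishimori line in Ref.~\cite{OO}, gauge invariance and supermodularity, remain available at zero bias once the disorder is written in the gauge of the ground state.

The proof needs $q$ to be very large, because the surface tension, of order $\sqrt{\log q}$, must exceed fluctuations of order one per unit area.
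We have not estimated $q_0$, and the Ising spin glass and the $XY$ gauge glass are out of reach of this argument.
In two dimensions the sum over scales in Eq.~\eqref{eq:fluct} diverges, and the method gives no conclusion.
We have not treated positive temperatures.
It would be interesting to know whether the many-state regime extends to small $q$, or ends at a threshold that depends on the dimension.

\end{document}
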